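\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[a4paper,textwidth=16cm,textheight=24cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Stochastic comparisons of generalized order statistics\\ from NWU, NBU and IFRA families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that geometric distributions decide, to within two ranks, which comparisons of order statistics hold in the whole new-worse-than-used (NWU) family. If $j\le m-2$ and $\E X_{i:n}\le \E X_{j:m}$ for all geometric distributions on $\{0,1,\ldots\}$, then $X_{i:n}$ precedes $X_{j+2:m}$ in the star-shaped order, and in a stronger integral order, for every NWU distribution. This follows from a one-variable criterion for generalized order statistics, valid when the two added parameters do not exceed the preceding ones. The criterion allows an arbitrary random variable on the smaller side, and in that generality two ranks are optimal. For the IFRA and NBU families, the only universal orderings of two expected generalized order statistics are those given by the usual stochastic order. However, the sharp IFR upper bound on the ratio of an expected generalized order statistic to the population mean remains true for all NBU distributions. We also obtain explicit large-sample thresholds and sharp exceedance bounds for the NWU family.

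\medskip
\noindent Mathematics Subject Classification 2020: 60E15, 62G30, 62N05.

\medskip
\noindent Keywords and phrases: generalized order statistics, record values, superadditive order, anti-star-shaped order, new worse than used, new better than used.
\end{abstract}

\section{Introduction}

A basic question about life tests is which of two failure times tends to be larger when little is known about the lifetime distribution. If the answer must be correct for every distribution, only the usual stochastic order is available. An ageing assumption may enlarge the set of valid comparisons, and one would like to know how much each of the standard assumptions adds.

We study this question for the generalized order statistics (GOS) of \citet{Kamps}, which include order statistics, progressively censored order statistics and records. Inequalities for order statistics under ageing assumptions go back to \citet{BP}; see \citet{Rychlik} for sharp moment bounds. \citet{LAO} and \citet{ALO} obtained comparisons by pairing a transform order with the integral order generated by the same functions. \citet{ALOR}, whose paper is our starting point, carried this method over to GOS with parameters in arithmetic progression. Their conditions cover increasing and decreasing failure rates (IFR, DFR), decreasing failure rate average (DFRA), and analogues based on other reference distributions.

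Three families described by \citet{ALOR} are left without such conditions: increasing failure rate average (IFRA), new better than used (NBU) and new worse than used (NWU). For the first, \citet{ALO} introduced the anti-star-shaped order, noted the lack of a checkable characterization, and used simulation. The other two lead to the cones of subadditive and superadditive functions. Convex and star-shaped functions are mixtures of one-parameter families, and the earlier criteria rest on this fact. Superadditive functions have a much richer structure. They are the dual variables of bin packing and integer programming (\citealp{CL,GJ}). To our knowledge, no comparison criterion for GOS was available for either cone.

Our main theorem gives such a criterion for the NWU family. It is a tail inequality in one variable, which is necessary for domination by the $q$-th GOS and sufficient for domination by the $(q+2)$-th. The only restriction on the parameters is that the two added ones do not exceed the first $q$. This holds for order statistics, records and every progressive type-II censoring plan. The exponential reference distribution may be replaced by a continuous, strictly increasing IFRA one. The dominated variable is arbitrary, and in this generality two ranks cannot be reduced to one. Even for records, testing geometric distributions entails some loss.

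For IFRA and NBU distributions the ordering problem has an exact, negative answer: these assumptions add nothing to the usual stochastic order. They do give quantitative information. We determine the sharp upper bound on every expected GOS, in units of the population mean, over the NBU family. It coincides with the bound for the much smaller IFR family. Finally, we find the large-sample boundary of the NWU comparisons for central order statistics and for records, and the largest probability with which an NWU lifetime can exceed an expected GOS.

\section{Preliminaries and main theorems}

Let $E_1,E_2,\ldots$ be independent standard exponential variables, with distribution function $W_0$. For a vector $\tilde\gamma_r=(\gamma_1,\ldots,\gamma_r)$ of positive parameters and a life distribution function $F$, the $r$-th GOS is
\[
X_{r,\tilde\gamma_r}=F^{-1}\circ W_0(T_{r,\tilde\gamma_r}),\qquad T_{r,\tilde\gamma_r}=\sum_{i=1}^r\frac{E_i}{\gamma_i}.
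\]
The choice $\gamma_i=n-i+1$ gives the order statistic $X_{r:n}$. The choice $\gamma_i=k$ gives $R_r^{(k)}$, which is the $r$-th value of the $k$-th record sequence when $F$ is continuous. The density of $T_{r,\tilde\gamma_r}$ is log-concave, being a convolution of log-concave densities. Expectations of nonnegative variables may be infinite.

By a \emph{reference distribution} we mean a continuous distribution function $G$ with $G(0)=0$, strictly increasing up to its right endpoint $d\le\infty$, such that $-t^{-1}\ln(1-G(t))$ is nondecreasing on $(0,d)$. Examples are $W_0$ and the generalized Pareto distributions $W_\alpha(t)=1-(1-\alpha t)^{1/\alpha}$ with $\alpha>0$, including the uniform one. GOS with baseline $G$ are denoted by $Y_{r,\tilde\gamma_r}$. They have finite means, and $X_{r,\tilde\gamma_r}=F^{-1}\circ G(Y_{r,\tilde\gamma_r})$.

\begin{definition}
Let $h=F^{-1}\circ G$ on $(0,d)$. We write $F\succeq_+G$ if $h$ is superadditive, $F\preceq_+G$ if $h$ is subadditive, and $F\preceq_*G$ if $h$ is anti-star-shaped, that is, if $h(t)/t$ is nonincreasing.
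\end{definition}

For $G=W_0$ these relations describe the NWU, NBU and IFRA families, respectively (\citealp{MO}). Thus, with $\bar F=1-F$, the first one reads $\bar F(s+t)\ge\bar F(s)\bar F(t)$ for $s,t\ge0$.

Let $\mathcal S_d$ be the class of superadditive functions $h:[0,d)\to[0,\infty)$. Such functions are nondecreasing and vanish at $0$. Each agrees, outside a countable set, with $F^{-1}\circ G$ for some $F\succeq_+G$. When $G=W_0$, the functions $h(x)=\fl{x/t}$ correspond to the geometric distributions on $\{0,1,\ldots\}$. Replacing $h(x)$ by $h(x)+\varepsilon x$ shows that an inequality between expected GOS which fails for some $F\succeq_+G$ also fails for a continuous one.

We use the following integral order, in the sense of \citet{Muller}.

\begin{definition}
For nonnegative variables, $X\preceq_{sa}X'$ means that $\E\phi(X)\le\E\phi(X')$ for all $\phi\in\mathcal S_\infty$.
\end{definition}

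This order is implied by the usual stochastic order $\preceq_{st}$. It implies the star-shaped and increasing convex orders (see \citealp{SS}), because star-shaped functions are superadditive. Our main result is the following.

\begin{theorem}\label{main}
Let $G$ be a reference distribution, and let $\beta_1,\ldots,\beta_{q+2}>0$ satisfy
\begin{equation}\label{par}
\max(\beta_{q+1},\beta_{q+2})\le\min(\beta_1,\ldots,\beta_q).
\end{equation}
For any random variable $Z$ with values in $[0,d)$, each of the following statements implies the next.
\begin{enumerate}[(i)]
\item $\E h(Z)\le\E h(Y_{q,\tilde\beta_q})$ for all $h\in\mathcal S_d$.
\item $\E\fl{Z/t}\le\E\fl{Y_{q,\tilde\beta_q}/t}$ for all $t>0$.
\item For all $t>0$,
\begin{equation}\label{crit}
\P(Z\ge t)\le\sum_{k=1}^\infty\P(Y_{q,\tilde\beta_q}\ge kt).
\end{equation}
\item $\E h(Z)\le\E h(Y_{q+2,\tilde\beta_{q+2}})$ for all nondecreasing $h:[0,d)\to[0,\infty)$ satisfying $h(t)\ge2h(t/2)$, and in particular for all $h\in\mathcal S_d$.
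\end{enumerate}
\end{theorem}

The substance is the last implication, which is proved in Section~\ref{sec:proof}. The composition argument of \citet[Theorem 1]{ALOR} converts it into a statement about a whole family of baselines.

\begin{corollary}\label{cor:gos}
Assume \eqref{par}, let $\tilde\gamma_r$ be arbitrary, and put $Z=Y_{r,\tilde\gamma_r}$.
\begin{enumerate}[(a)]
\item If \eqref{crit} fails for some $t$, then $\E X_{r,\tilde\gamma_r}>\E X_{q,\tilde\beta_q}$ for some $F\succeq_+G$. When $G=W_0$, this $F$ can be taken geometric.
\item If \eqref{crit} holds for all $t$, then $X_{r,\tilde\gamma_r}\preceq_{sa}X_{q+2,\tilde\beta_{q+2}}$ for every $F\succeq_+G$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is the contrapositive of (ii)$\Rightarrow$(iii). For (b), apply (iv) to $h=\phi\circ F^{-1}\circ G$ with $\phi\in\mathcal S_\infty$, setting $h(0)=0$.
\end{proof}

For $G=W_0$, the proof of (b) needs only the inequality $\bar F(2t)\ge\bar F(t)^2$, $t\ge0$, which is weaker than NWU. Our second theorem deals with the opposite direction of ageing.

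\begin{theorem}\label{nbu}
Let $\tilde\gamma_r$ and $\tilde\beta_q$ be arbitrary vectors of positive parameters.
\begin{enumerate}[(a)]
\item Let $G$ be a reference distribution. The inequality $\E X_{r,\tilde\gamma_r}\le\E X_{q,\tilde\beta_q}$ holds for all $F\preceq_*G$ if and only if $T_{r,\tilde\gamma_r}\preceq_{st}T_{q,\tilde\beta_q}$. The same is true with $\preceq_+$ in place of $\preceq_*$.
\item If $X$ has an NBU distribution function $F$, then
\begin{equation}\label{nbubound}
\E X_{r,\tilde\gamma_r}\le\E X\cdot\sup_{v>0}\frac{\E\min(T_{r,\tilde\gamma_r},v)}{1-e^{-v}}.
\end{equation}
The constant is best possible, even within the IFR family.
\end{enumerate}
\end{theorem}

\section{Families defined by the superadditive order}

\subsection{The two-rank comparison}\label{sec:proof}

Let $T=\sum_{i=1}^qE_i/\beta_i$, where $\min_i\beta_i=1$. Denote by $p_0,p_1,p_2$ the densities of $T$, $T+E_{q+1}$ and $T+E_{q+1}+E_{q+2}$, and by $P_0,P_1,P_2$ their distribution functions. For $i=1,2$ and $x>0$ put $\ell_i(x)=p_i(x)/p_{i-1}(x)$. Convolution with the exponential density gives
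\begin{equation}\label{ode}
p_i=P_{i-1}-P_i,\qquad(\ln p_i)'=\frac1{\ell_i}-1.
\end{equation}
The survival probability gained by adding two ranks is therefore
\[
D=P_0-P_2=p_1+p_2.
\]
This is the convolution of $p_0$ with $(1+x)e^{-x}$, $x>0$. Hence $D$ is positive and log-concave on $(0,\infty)$, and it vanishes at $0$ and $\infty$.

\begin{lemma}\label{l1}
The functions $\ell_1(x)/x$ and $\ell_2(x)/x$ are nondecreasing, and $\ell_2\ge\ell_1/2$.
\end{lemma}

\begin{proof}
Differentiating the Laplace transform of $T$ yields
\[
xp_0(x)=\int_0^x\kappa(u)e^{-u}p_0(x-u)\,du,\qquad\kappa(u)=\sum_{i=1}^qe^{-(\beta_i-1)u}.
\]
Consequently $x/\ell_1(x)=\E[\kappa(E_{q+1})\mid T+E_{q+1}=x]$. Since $p_0$ is log-concave, the conditional density, which is proportional to $e^{-u}p_0(x-u)$, increases with $x$ in the likelihood ratio order (cf.\ \citealp{Efron}). As $\kappa$ is nonincreasing, so is $x/\ell_1(x)$. The same argument applied to $T+E_{q+1}$ handles $\ell_2$.

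Put $v_i(x)=e^xp_i(x)$, so that $v_i(x)=\int_0^xv_{i-1}$. The function $v_0$ is nondecreasing, because one summand of $T$ has rate $1$. Thus
\[
v_1(x)^2=2\int_0^xv_0v_1\le2v_0(x)v_2(x),
\]
which is the last assertion.
\end{proof}

The next lemma is the key estimate. At every point, $D$ controls either the left tail or the whole sum of dilated right tails.

\begin{lemma}\label{l2}
Let $x>0$.
\begin{enumerate}[(a)]
\item If $D(2x)\ge D(x)$, then $P_2(x)\le D(x)$.
\item If $D(2x)\le D(x)$, then $\sum_{k\ge2}\bar P_0(kx)\le2D(2x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $D=p_2(1+1/\ell_2)$ with $\ell_2$ increasing, so $p_2(2x)\ge p_2(x)$. Let $a=\ell_2(x)$. By Lemma~\ref{l1}, $\ell_2(y)\ge ay/x$ for $y\ge x$, and \eqref{ode} gives
\[
0\le\int_x^{2x}\Bigl(\frac1{\ell_2(y)}-1\Bigr)dy\le x\Bigl(\frac{\ln2}{a}-1\Bigr).
\]
Hence $a\le\ln2$. Moreover, $P_2(x)=\int_0^x\ell_2p_1\le aP_1(x)=a[P_2(x)+p_2(x)]$. It follows that
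\[
P_2(x)\le\frac a{1-a}\,p_2(x)=\frac{a^2}{1-a^2}\,D(x)\le D(x),
\]
because $2(\ln2)^2<1$.

\smallskip
(b) Write $A=\ell_1(2x)$, $B=\ell_2(2x)$ and $A_0=2\ln2$. Lemma~\ref{l1} gives $\ell_1(y)\le Ay/(2x)$ for $y\le2x$, and $\ell_2(x)\le B/2$. Since $D=p_1(1+\ell_2)$, we obtain from \eqref{ode}
\[
0\ge\ln\frac{D(2x)}{D(x)}\ge x\Bigl(\frac{A_0}A-1\Bigr)+\ln\frac{1+B}{1+B/2}.
\]
The last term is positive, so $A>A_0$. Then $B\ge A/2>2/3$, and that term exceeds $\ln(5/4)>2/9$. Therefore
\begin{equation}\label{xlarge}
\frac Ax\le\frac92(A-A_0).
\end{equation}

For $y\ge2x$ we have $\bar P_0(y)+p_1(y)=\bar P_1(y)=\int_y^\infty\ell_1p_0\ge\ell_1(y)\bar P_0(y)$, that is,
\[
\bar P_0(y)\le\frac{p_1(y)}{\ell_1(y)-1}.
\]
In particular $\bar P_0(2x)\le p_1(2x)/(A-1)$. For $k\ge3$ we have $\ell_1(kx)\ge3A/2>2$, so $\bar P_0(kx)\le p_1(kx)$. On $[2x,\infty)$, formula \eqref{ode} gives $(\ln p_1)'\le-(A-1)/A<0$. Thus
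\[
\sum_{k\ge3}p_1(kx)\le\frac1x\int_{2x}^\infty p_1(y)\,dy\le\frac{A}{x(A-1)}\,p_1(2x).
\]
Combining these estimates with \eqref{xlarge}, we get
\[
\sum_{k\ge2}\bar P_0(kx)\le\frac{1+\frac92(A-A_0)}{A-1}\,p_1(2x).
\]
On the other hand, $2D(2x)=2(1+B)p_1(2x)\ge(2+A)p_1(2x)$. The claim follows from
\[
(A+2)(A-1)-1-\frac92(A-A_0)=\Bigl(A-\frac74\Bigr)^2+9\ln2-\frac{97}{16}>0.\qedhere
\]
\end{proof}

The idea of the following proof is to cut a suitably chosen portion of the large values into halves. By superadditivity, this operation cannot increase the integral of $h$.

\begin{proof}[Proof of Theorem~\ref{main}]
The function $\fl{\cdot/t}$ is superadditive, so (i) implies (ii). The right side of \eqref{crit} equals $\E\fl{Y_{q,\tilde\beta_q}/t}$, and its left side is at most $\E\fl{Z/t}$. So (ii) implies (iii).

Assume (iii), and abbreviate the two GOS to $Y_q$ and $Y_{q+2}$. Let $b=\min(\beta_1,\ldots,\beta_q)$. Increasing a parameter decreases a GOS, so by \eqref{par} we may suppose that $\beta_{q+1}=\beta_{q+2}=b$. Put $\Lambda=-b\ln(1-G)$. Then $\Lambda(t)/t$ is nondecreasing, and $T=\Lambda(Y_q)$ is a sum of independent exponential variables with smallest rate $1$. With the above notation for this $T$, define
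\[
\Pi(t)=\P(Y_{q+2}>t)-\P(Y_q>t).
\]
It equals $D(\Lambda(t))$ for $t<d$, and $0$ for $t\ge d$. So $\Pi$ is continuous and unimodal, with a mode $t_0\in(0,d)$. By the intermediate value theorem, there is $\zeta\in[t_0/2,t_0]$ such that
\begin{equation}\label{zeta}
\Pi(\zeta)=\Pi(2\zeta).
\end{equation}
This value is positive, so $2\zeta<d$. Also, $\Pi\ge\Pi(\zeta)$ on $[\zeta,2\zeta]$, and $\Pi$ is nonincreasing on $[2\zeta,\infty)$.

We apply Lemma~\ref{l2} twice. First take $x=\Lambda(\zeta)$. As $x<2x\le\Lambda(2\zeta)$, unimodality and \eqref{zeta} give $D(2x)\ge D(x)$. Hence
\begin{equation}\label{left}
\P(Y_{q+2}\le\zeta)\le\Pi(\zeta).
\end{equation}
Next let $\zeta\le t<d/2$ and $x=\Lambda(2t)/2$. Then $\Lambda(\zeta)\le x<2x$ and $D(2x)=\Pi(2t)\le D(\Lambda(\zeta))$. Unimodality now gives $D(x)\ge D(2x)$. Since $\Lambda(kt)\ge kx$ whenever $k\ge2$ and $kt<d$, we obtain
\begin{equation}\label{right}
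\sum_{k\ge2}\P(Y_q\ge kt)\le2\Pi(2t),\qquad t\ge\zeta.
\end{equation}
For $t\ge d/2$ this holds as well, both sides being zero.

Let $\tau$ be the finite measure on $(0,d)$ with tail function $\bar\tau(t)=\Pi(\max(t,2\zeta))$. We claim that
\begin{equation}\label{cut}
\P(Z>t)+\bar\tau(t)\le\P(Y_{q+2}>t)+2\bar\tau(2t),\qquad t>0.
\end{equation}
If $t<\zeta$, then $\bar\tau(t)=\bar\tau(2t)=\Pi(\zeta)$, and \eqref{cut} follows from \eqref{left}. If $t\ge\zeta$, then $\bar\tau(t)\le\Pi(t)$ and $\bar\tau(2t)=\Pi(2t)$. By \eqref{crit} and \eqref{right}, the left side of \eqref{cut} is at most $\P(Y_q>t)+2\Pi(2t)+\Pi(t)$, which is the right side.

Finally, let $h$ be as in (iv), so that $h(0)=0$. We may assume $\E h(Y_{q+2})<\infty$. Then $\int h\,d\tau<\infty$, because $\bar\tau(t)\le\P(Y_{q+2}>t)$ for all $t$. Inequality \eqref{cut} compares the tails of two finite measures. Integrating the nonnegative nondecreasing function $h$ with respect to them gives
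\[
\E h(Z)+\int h\,d\tau\le\E h(Y_{q+2})+2\int h(y/2)\,\tau(dy)\le\E h(Y_{q+2})+\int h\,d\tau.
\]
This proves (iv).
\end{proof}

\begin{remark}\label{rem}
The proof uses \eqref{crit} only for $t\ge\zeta$. The theorem also remains true if all four right sides are multiplied by a constant $\lambda\ge1$: it suffices to replace $Z$ by $0$ with probability $1-1/\lambda$.
\end{remark}

\subsection{Optimality}

We use the following elementary fact, a case of \citet[Lemma 3]{ALOR}. Let $S$ and $T$ be two exponential order statistics, or two gamma variables of integer shape. Suppose that $S$ has both more summands and a larger minimal rate than $T$. Then the density of $S$ minus that of $T$ has sign variation $-+-$. Consequently,
\begin{equation}\label{single}
\P(S\le x)>\P(T\le x)\quad\Longrightarrow\quad\P(S\ge t)\le\P(T\ge t)\ \text{ for all }t\ge x.
\end{equation}

\begin{proposition}\label{sharp}
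Let $G=W_0$.
\begin{enumerate}[(a)]
\item If all $\beta_i=1$ and $q$ is large, there is a variable $Z$ that satisfies \eqref{crit} for all $t$, but not $Z\preceq_{sa}Y_{q+1,\tilde\beta_{q+1}}$.
\item For every large $n$ there are integers $k>j$ such that $\E R_n^{(k)}\le\E R_1^{(j)}$ holds for all geometric baselines, but fails for some NWU baseline.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\Gamma_q=E_1+\cdots+E_q$.

(a) Define $Z$ by $\P(Z\ge t)=\min(1,\E\fl{\Gamma_q/t})$. Let $c=q\ln2$ and
\[
\pi(y)=\P(\Gamma_{q+1}>y)-\P(\Gamma_q>y)=y^qe^{-y}/q!,\]
so that $\pi(kc)=(k2^{1-k})^q\pi(c)$. Using $\P(Z\ge kc)\ge\P(\Gamma_q\ge kc)$ for $k\ge2$, we find
\[
\E\fl{Z/c}-\E\fl{\Gamma_{q+1}/c}\ge\min\{\P(\Gamma_q<c),\P(\Gamma_q\ge2c)\}-\sum_{k\ge1}\pi(kc).
\]
As $q\to\infty$, the last sum is asymptotic to $2\pi(c)$. Since $\pi(2c)=\pi(c)$, the Poisson expansions of the two probabilities give
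\[
\frac{\P(\Gamma_q<c)}{\pi(c)}=\sum_{l\ge0}\frac{c^lq!}{(q+l)!}\to\frac1{1-\ln2},\qquad
\frac{\P(\Gamma_q\ge2c)}{\pi(c)}=\sum_{l=1}^q\frac{q!}{(q-l)!(2c)^l}\to\frac1{2\ln2-1}.
\]
Both limits exceed $2$.

\smallskip
(b) After scaling, we compare $S=\theta\Gamma_n/n$ with $T=E_1$, where $\theta=nj/k$. Put $H(x)=\P(T>x)-\P(S>x)$ and
\[
V(\theta,c)=\E\fl{T/c}-\E\fl{S/c}=\sum_{l\ge1}H(lc).
\]
This function is smooth, and strictly decreasing in $\theta$. Fix $n\ge2$ so large that $V(0.9,0.8)<0$. This is possible by the law of large numbers, as $\E\fl{T/0.8}=(e^{0.8}-1)^{-1}<1$.

For $\theta\le0.9$ and $c\le0.1$ we have $V>(1-\theta)/c-1\ge0$. Since $S$ has the lighter tail, $V$ is also positive for all large $c$, uniformly in $\theta\le0.9$. On the remaining compact range of $c$, it is positive for small $\theta$. Hence there is $\theta_0\in(0,0.9)$ for which $V(\theta_0,\cdot)$ is nonnegative and vanishes at some $c>0$. For these values,
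\[
\sum_{l\ge1}H(lc)=0,\qquad\sum_{l\ge1}lH'(lc)=0.
\]

Let $a<b$ be the points where $H'$ changes sign, following the pattern $-+-$. If $c<a$, take the superadditive function $h(x)=\fl{x/c}\mathbf 1_{\{x\ge a\}}$. Then
\[
\E h(T)-\E h(S)=\int_0^a\fl{x/c}H'(x)\,dx<0.
\]
If $c\ge a$, then $(b-lc)H'(lc)\ge0$ for all $l$, strictly for large $l$. Hence $\sum_lH'(lc)>0$. For $0<\varepsilon\le c/2$, take the rounding function
\[
h(x)=\fl{x/c}+\fl{(x+\varepsilon)/c}.
\]
It equals $2\fl{x/c}$ plus the indicator that the fractional part of $x/c$ is at least $1-\varepsilon/c$. When two arguments are added, a carry gains $2$. Without a carry, at most one of their indicators is nonzero, and it is retained. So $h$ is superadditive, and for small $\varepsilon$,
\[
\E h(T)-\E h(S)=\sum_{l\ge1}H(lc-\varepsilon)=-\varepsilon\sum_{l\ge1}H'(lc)+o(\varepsilon)<0.
\]
In both cases the strict inequality persists for rational $\theta$ slightly below $\theta_0$, and for those $\theta$ we have $V(\theta,\cdot)>0$.
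\end{proof}

The variable $Z$ in (a) is not a GOS. We do not know whether one additional rank always suffices when $Z$ is itself a GOS.

\subsection{IFRA and NBU baselines}

Recall that the anti-star-shaped order $\preceq_{ias}$ of \citet{ALO} is generated by the nondecreasing anti-star-shaped functions vanishing at $0$.

\begin{lemma}\label{l3}
For strictly positive random variables, the orders $\preceq_{ias}$ and $\preceq_{st}$ coincide.
\end{lemma}

\begin{proof}
For $0<u<v$, let $h_{u,v}(t)=\min\{\max(t,u),v\}$ for $t>0$, and $h_{u,v}(0)=0$. This function is nondecreasing and anti-star-shaped. If $Z>0$, then
\[
\E h_{u,v}(Z)=u+\int_u^v\P(Z>t)\,dt.
\]
Comparing these expectations and letting $v\downarrow u$ orders the survival functions. The converse is clear.
\end{proof}

The example of \citet{ALO} that separates the two orders has atoms at zero. The jump of $h_{u,v}$ plays no role, since this function is the limit of the continuous anti-star-shaped functions $\min\{t/\varepsilon,h_{u,v}(t)\}$ as $\varepsilon\downarrow0$.

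The next lemma is known in other forms. It expresses the perfect packing of decreasing densities (see \citealp{CL}), and is closely related to the theorem of \citet{BO} that superadditive functions are star-shaped on the average. We include a proof for completeness.

\begin{lemma}\label{l4}
If $h:(0,\infty)\to[0,\infty)$ is nondecreasing and subadditive, then
\[
\int_0^yh(x)\,dx\ge\frac{y^2}2\,\frac{h(t)}t,\qquad0<y\le t.
\]
\end{lemma}

\begin{proof}
For every $k\ge2$ there are $k$ standard uniform variables with constant sum. Indeed, for uniform $U$, combine pairs $(U,1-U)$ with, if needed, the triple $(U,\{U+\frac12\},1-\{2U\})$, where braces denote fractional parts.

Take $k=\fl{2t/y}$ and $y'=2t/k-y\in[0,y/2)$. Rescaling gives $k$ uniform variables on $(y',y)$ with sum $t$. By subadditivity,
\[
\int_{y'}^yh(x)\,dx\ge\frac{y-y'}k\,h(t)=\frac{y^2-y'^2}{2}\,\frac{h(t)}t.
\]
If $y'>0$, repeat with $y'$ in place of $y$. The endpoints tend to zero, and the inequalities add up to the claim.
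\end{proof}

\begin{proof}[Proof of Theorem~\ref{nbu}]
(a) The usual stochastic order is sufficient for every baseline. The functions $h_{u,v}$ from Lemma~\ref{l3} define baselines $F\preceq_*G$, which shows that it is necessary. These baselines also satisfy $F\preceq_+G$.

\smallskip
(b) The ratio in \eqref{nbubound} is attained by the IFR variable $X=\min(E_1,v)$, which proves sharpness. Let $\lambda$ be the supremum; letting $v\downarrow0$ shows that $\lambda\ge1$. Let $f$ be the density of $T_{r,\tilde\gamma_r}$, and put
\[
w(x)=\lambda e^{-x}-f(x),\qquad\bar w(x)=\int_x^\infty w(y)\,dy.
\]
We must show $\int_0^\infty hw\ge0$ for the subadditive function $h=F^{-1}\circ W_0$. It grows at most linearly, so all integrals below converge.

Since $e^xf(x)$ is log-concave, $\{w<0\}$ is an interval $(a,b)$ with $b\le\infty$. We may assume that it is nonempty. Then $e^xf(x)$ is nondecreasing on $(0,a)$, so $w(x)=e^{-x}[\lambda-e^xf(x)]$ is nonnegative and nonincreasing there.

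If $\bar w(a)\ge0$, then $\bar w\ge0$ everywhere, and the claim follows because $h$ is nonnegative and nondecreasing. Otherwise $a>0$, as $\bar w(0)=\lambda-1\ge0$, and there is $v\in(a,b]$, possibly infinite, with $\bar w(v)=0$. We have $\bar w\ge0$ beyond $v$. This and the definition of $\lambda$ give
\[
\int_v^\infty hw\ge0,\qquad\int_0^vxw(x)\,dx=\int_0^\infty\min(x,v)w(x)\,dx\ge0.
\]
Let $\sigma=\sup_{t\ge a}h(t)/t$. By Lemma~\ref{l4}, $\sigma$ is finite and $\int_0^y[h(x)-\sigma x]\,dx\ge0$ for $y\le a$. On $(0,a)$, the function $w$ is a nonnegative mixture of indicators of such intervals $(0,y)$. Hence $\int_0^a[h(x)-\sigma x]w(x)\,dx\ge0$. On $(a,v)$, both factors of this integrand are nonpositive. Therefore
\[
\int_0^vhw\ge\sigma\int_0^vxw(x)\,dx\ge0.\qedhere
\]
\end{proof}

\begin{example}
For $X_{2:3}$, the ratio in \eqref{nbubound} is $\frac56+\frac56z-\frac23z^2$, where $z=e^{-v}$. Thus a two-out-of-three system with independent, identically distributed NBU components satisfies $\E X_{2:3}\le\frac{35}{32}\,\E X$. Equality holds for $X=\min(E_1,\ln\frac85)$.
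\end{example}

\section{Order statistics and records}

We now specialize Corollary~\ref{cor:gos} to $G=W_0$. Put
\[
B_{j:m}(z)=\sum_{l=0}^{j-1}\binom ml(1-z)^lz^{m-l}.
\]

\begin{corollary}\label{cor:os}
Fix $i\le n$ and $m$. Let $J$ be the least $j\le m$ such that
\[
B_{i:n}(z)\le\sum_{k=1}^\infty B_{j:m}(z^k)\qquad\text{for all }z\in(0,1).
\]
Let $J^*$ be the least $j\le m$ such that $\E X_{i:n}\le\E X_{j:m}$ for every NWU baseline. In each case use the value $m+1$ if there is no such $j$. Then $J\le J^*\le J+2$. Moreover, $X_{i:n}\preceq_{sa}X_{j:m}$ for every NWU baseline whenever $J+2\le j\le m$.
\end{corollary}

This is just \eqref{crit} with $z=e^{-t}$. Analogous statements hold for any two progressive type-II censoring plans, whose parameter sequences are always decreasing. For records there is a sufficient condition in closed form.

\begin{corollary}\label{cor:rec}
Let $k\ge j$ and $m\ge3$. If $F$ is NWU and
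\[
\frac nk\le\frac{m-2}j\,\ln2,
\]
then $R_n^{(k)}\preceq_{sa}R_m^{(j)}$.
\end{corollary}

\begin{proof}
Put $q=m-2$. If $n\le q$, the usual stochastic order holds. So let $n>q$, which forces $k>j$. Here
\[
D(x)=e^{-x}\Bigl[\frac{x^q}{q!}+\frac{x^{q+1}}{(q+1)!}\Bigr],
\]
and $D(2x)>D(x)$ for $0<x\le q\ln2$. Hence the point $\zeta$ in \eqref{zeta} exceeds $t_1=(q\ln2)/j$.

The median of $\Gamma_l$ lies in $(l-\frac13,l)$ (\citealp{CR}), and it equals $\ln2$ for $l=1$. So it always lies in $[l\ln2,l)$. Since $t_1\ge n/k$, we get $\P(\Gamma_n/k\le t_1)>\frac12\ge\P(\Gamma_q/j\le t_1)$. By \eqref{single}, condition \eqref{crit} holds for $t\ge t_1$. Now apply Remark~\ref{rem}.
\end{proof}

For example, $R_{10}^{(5)}\preceq_{sa}R_5^{(1)}$ and $R_{10}^{(5)}\preceq_{sa}R_8^{(2)}$ for every NWU baseline. Neither pair is stochastically ordered in the exponential case.

In large samples the loss of two ranks becomes negligible, and we obtain the exact boundary. Let
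\[
K(p,u)=p\ln\frac pu+(1-p)\ln\frac{1-p}{1-u},\qquad I(x)=x-1-\ln x.
\]
For $p\in(0,1)$, let $u_p$ be the unique root in $(0,1)$ of
\begin{equation}\label{up}
(1-u)^{1-p}(2-u)^p=1.
\end{equation}

\begin{proposition}\label{asym}
Let $m\to\infty$ and $n/m\to\nu\in(1,\infty)$.
\begin{enumerate}[(a)]
\item Suppose $i/n\to s$ and $j/m\to p$, where $0<s<p<1$ and $\nu s>p$. If
\[
\nu K(s,\min(s,u_p))<K(p,u_p),
\]
then, for all large $m$, $X_{i:n}\preceq_{sa}X_{j:m}$ for every NWU baseline.
\item Suppose $nj/(km)\to\theta\in(0,1)$. If
\[
\nu I(\min(1,\theta^{-1}\ln2))<I(\ln2),
\]
then, for all large $m$, $R_n^{(k)}\preceq_{sa}R_m^{(j)}$ for every NWU baseline.
\end{enumerate}
In either case, if the strict inequality is reversed, then for each large $m$ even the comparison of means fails for some geometric baseline.
\end{proposition}

\begin{proof}
(a) Let $S$ be the exponential order statistic of rank $i$ out of $n$. Let $T$ be that of rank $j$ or $j-2$ out of $m$. Put $\Sigma(x)=\sum_{l\ge2}\P(T\ge lx)$. Condition \eqref{crit} at $x$ reads
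\begin{equation}\label{crit2}
\P(S\le x)\ge\P(T\le x)-\Sigma(x).
\end{equation}
If $\delta=\P(T\ge2x)$, log-concavity gives $\P(T\ge2lx)\le\delta^l$, whence $\delta\le\Sigma(x)\le2\delta/(1-\delta)$.

Write $u=1-e^{-x}$, so that $1-e^{-2x}=u(2-u)$. The difference
\[
K(p,u(2-u))-K(p,u)=-p\ln(2-u)-(1-p)\ln(1-u)
\]
is strictly increasing and vanishes at $u_p$. Since $K(p,\cdot)$ is strictly monotone on each side of $p$, we have $u_p<p<u_p(2-u_p)$. For fixed $u$ near $u_p$, Cram\'er's theorem for binomial variables gives
\[
-\frac1m\ln\P(T\le x)\to K(p,u),\qquad-\frac1m\ln\Sigma(x)\to K(p,u(2-u)),
\]
and $-m^{-1}\ln\P(S\le x)\to\nu K(s,\min(s,u))$. In particular,
\begin{equation}\label{switch}
\frac{\Sigma(x)}{\P(T\le x)}\to\begin{cases}\infty,&u<u_p,\\0,&u>u_p.\end{cases}
\end{equation}

Under the stated inequality, use rank $j-2$ and fix $u$ slightly below $u_p$. For large $m$ we have $\E\fl{T/x}>1$ by \eqref{switch}, so \eqref{crit} holds on $(0,x]$. Also $\P(S\le x)>\P(T\le x)$, while $i>j-2$ and $n-i>m-j+2$. By \eqref{single}, condition \eqref{crit} holds on $[x,\infty)$ too. Corollary~\ref{cor:gos}(b) applies.

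Under the reversed inequality, use rank $j$ and fix $u$ slightly above $u_p$. Then both $\P(S\le x)$ and $\Sigma(x)$ are $o(\P(T\le x))$. So \eqref{crit2} fails, and Corollary~\ref{cor:gos}(a) applies.

\smallskip
(b) Measure time in units of $m/j$, and let $T$ have rank $m$ or $m-2$. For $x$ near $\ln2$, Cram\'er's theorem for exponential variables replaces the three rates above by $I(x)$, $I(2x)$ and $\nu I(\min(1,x/\theta))$. Since $I(2x)-I(x)=x-\ln2$, and eventually $n>m$ and $k>j$, the same argument applies.
\end{proof}

Taking $\nu$ large in (b) shows that the constant $\ln2$ in Corollary~\ref{cor:rec} cannot be increased. For DFR baselines, the assumptions $s<p<\nu s$ in (a) already give the increasing convex order for large $m$ (\citealp[Corollary 5.2]{ALO}). Proposition~\ref{asym} thus measures the cost of weakening DFR to NWU.

\section{Sharp bounds for exceedance probabilities}

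\citet{ALOR} use Jensen's inequality to bound the probability that a lifetime exceeds an expected GOS in convex-ordered families. Under the superadditive order, the series in \eqref{crit} gives the exact answer.

\begin{proposition}\label{exc}
Let $G$ be a reference distribution, let $\tilde\gamma_r$ be arbitrary, and let $\lambda>0$. Denote by $t_\lambda$ the unique solution in $(0,d)$ of $\lambda\E\fl{Y_{r,\tilde\gamma_r}/t}=1$. With $X$ distributed according to $F$,
\[
\sup_{F\succeq_+G}\P(X>\lambda\E X_{r,\tilde\gamma_r})=1-G(t_\lambda).
\]
\end{proposition}

\begin{proof}
The function $t\mapsto\E\fl{Y_{r,\tilde\gamma_r}/t}$ decreases continuously and strictly from $\infty$ to $0$ on $(0,d)$, so $t_\lambda$ is well defined. For $h=F^{-1}\circ G$, superadditivity gives $h(y)\ge\fl{y/t_\lambda}h(t_\lambda)$. Hence $\lambda\E X_{r,\tilde\gamma_r}\ge h(t_\lambda)$, while $\P(X>h(t_\lambda))\le1-G(t_\lambda)$.

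Conversely, take $h=\fl{\cdot/c}$ with $t_\lambda<c<d$. Then $\lambda\E X_{r,\tilde\gamma_r}<1$, and the probability in question is $1-G(c)$. Let $c\downarrow t_\lambda$.
\end{proof}

If $j/m\to p\in(0,1)$ as $m\to\infty$, then \eqref{switch} locates the root for $\lambda=1$, and
\[
\sup_{F\text{ NWU}}\P(X>\E X_{j:m})\longrightarrow1-u_p>1-p.
\]
By \eqref{up}, the limit for the sample median is $(\sqrt5-1)/2$. In contrast, $\P(X>\E X_{r,\tilde\gamma_r})$ has no nontrivial bound in the IFRA or NBU family. Indeed, for $X=h_{u,v}(E_1)$ it lies between $e^{-v}$ and $e^{-u}$, and $0<u<v$ are arbitrary.

\end{document}
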